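\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb}
\usepackage{times}
\usepackage[round]{natbib}

\newcommand{\pt}{\widetilde{p}}
\newcommand{\Wt}{\widetilde{W}}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\cut}[1]{\langle #1\rangle}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Good}{\mathcal{G}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\newcommand{\proof}{\noindent\textbf{Proof. }}
\newcommand{\qed}{\hbox{}\hfill $\Box$\medskip}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}

\title{Variance propagation in B-spline wavelet transforms\\ on random knots}
\author{Claude}
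\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper determines how noise propagates through the non-equispaced
Cohen-Daubechies-Feauveau wavelet transforms when the $n$ knots are a random
sample from a positive Lipschitz density on the circle. There are three results.
The first gives the exact growth exponents of the worst case and of the average
variance propagation, for all spline orders from three on and all admissible
numbers of vanishing moments. Random clusters of knots give the transform heavy
tails, with an explicit index that vanishing moments cannot change. The index is
$2$ for quadratic, cubic and quartic splines, $5/3$ for quintic splines, and
tends to $1$ with the order. The second result concerns wavelets that are stable
on equispaced knots. At scales coarser than a critical power of $n$, and finer
than some power of $n$, randomness multiplies their variance by exactly
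$1+1/\pt$ in the limit, where $\pt$ is the order. The third result is that the
variance, averaged over the design, is infinite for every order from three on,
but becomes uniformly bounded for these stable wavelets when only every second
design point is a knot. As applications, we obtain conditions under which
linear smoothing and soft thresholding in these transforms attain the minimax
rate, the latter up to a logarithm.
\end{abstract}

\subsubsection*{Keywords}
B-spline; second generation wavelet; lifting; random design; stability; heavy
tails; nonparametric regression

\subsubsection*{AMS classification}
42C40; 62G08; 65T60; 41A15

\section{Introduction}
\label{sec:intro}

Second generation wavelets \citep{sweldens98} let a statistician build a wavelet
transform on the points where the data were observed. The main smooth examples
with sparse forward and inverse transforms are the spline wavelets of
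\citet*{cdf92}, here called CDF wavelets. They have been carried over to
irregular knots by commutation \citep{dgs01}, by explicit formulas
\citep{bittner15}, and by a factorisation into lifting steps \citep{jansen16}.

Whether these transforms are stable is another matter. \citet{bittner15} report
numerical evidence in favour, and leave the proof open. In statistical work,
lifted transforms on irregular points are known to produce occasional very large
variances, and several remedies have been designed
\citep{vanraes02,simoens03,vanaerschot06}. \citet{jansen16} proposes to measure
the effect by two norms $\kappa_2$ and $\kappa_F$ of the projection onto a coarse
scale, and computes them for a sample of 1000 uniformly distributed knots. He
points out that Fourier analysis is of no use here, and that the dual functions,
and hence the approximation order, are poorly understood.

The available theory concerns other situations. Stability results for irregular
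knots exist for linear splines \citep{oswald06,lyche09}, and for orthonormal
spline systems, which lack compact support \citep{passenbrunner14}. The analysis
of irregular subdivision by \citet{dgs99} assumes uniform bounds on ratios of
gaps, and a random sample violates such bounds. The theory of wavelet regression
on random designs moves the data to a regular grid
\citep{cai99,kovac00}, warps the basis \citep{kerkyacharian04}, or starts from
unbalanced Haar wavelets \citep{delouille04}. To our knowledge, the growth of
$\kappa_2$ and $\kappa_F$ on random knots has not been determined for any CDF
wavelet of order three or more.

This paper determines it for all of them, in the periodic setting. Let there be
$n$ knots, and $m=n^{\mu+o(1)}\to\infty$ knots per coarse interval, with $\mu<1$.
Up to factors $n^{o(1)}$,
\[
\kappa_2 \approx 1+m^{-\sigma_2}+n^{1/\xi}\,m^{-\sigma_\xi-1/2},
\qquad
\kappa_F \approx 1+m^{-\sigma_2}+n^{1/\xi-1/2}\,m^{-\sigma_\xi}.
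\]
Here $\sigma_q$ is the smoothness in $L_q$ of the equispaced dual scaling
function. The first two terms are present on equispaced knots as well. The third
comes from clusters of knots. Its tail index $\xi$ is found by counting the scales
at which the knots of a cluster enter the grid. For cubic splines $\xi=2$, so
that the condition number of the transform is at least $n^{1/2-o(1)}$, however
many vanishing moments are used. The formulas also have a positive side. They
locate the scale beyond which clusters are harmless, and there we find the exact
limits of $\kappa_2$ and $\kappa_F$.

Section~\ref{sec:setting} defines the transforms and recalls their link with
interpolating subdivision. Section~\ref{sec:main} states the main results.
Section~\ref{sec:clusters} contains matching upper and lower bounds for the
effect of a cluster, and Section~\ref{sec:multiscale} combines them with an
analysis of the coarse scales. Section~\ref{sec:estimation} applies the results
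to regression.

\section{B-spline wavelets and interpolating subdivision}
\label{sec:setting}

\subsection{Random multilevel grids}

Fix a spline order $\pt\geq1$ and a number of vanishing moments $p\geq1$. As in
the equispaced CDF family, $N=\pt+p=2M$ is even. Fix also a positive Lipschitz
density on the circle $\RR/\ZZ$, and an integer $b\geq1$.

\begin{definition}(random knots)
For $n=2^J$, draw $bn-1$ independent points from the density. Put $x_0=0$, let
$x_i$ be the order statistic of rank $bi$ for $0<i<n$, and let $x_{i+n}=x_i+1$.
The grid at scale $j$ consists of the knots $x_{j,k}=x_{2^{J-j}k}$.
\end{definition}

The case of main interest is $b=1$. Counting from the finest scale is convenient,
so we call $d=J-j$ the \emph{depth} and write $x^{(d)}_k=x_{2^dk}$. The coarse
scale $L$ has depth $D=J-L$. We put $m=2^D$ and $n_L=n/m$. Throughout, $n_L$
exceeds a constant depending on $N$, so that no support wraps around the circle.
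Constants $c,C>0$ may depend on $\pt,p,b$, the density and fixed auxiliary
parameters, but not on $n$, $m$ or a location.

Let $E_1,\ldots,E_n$ be independent Gamma variables with shape $b$ and mean one,
extended periodically, and let $u_0=0$, $u_i-u_{i-1}=E_i$. If $G$ is the quantile
function, extended by $G(u+1)=G(u)+1$, the knots have the law of $G(u_i/u_n)$. The
matrices studied below are invariant under dilation. Until
Section~\ref{sec:estimation} we therefore take $x_i=u_nG(u_i/u_n)$, so that
$x_i-x_{i-1}\asymp E_i$. In the coordinate $u$, the new knots at depth $d$ split
the intervals of depth $d+1$ in independent $\mathrm{Beta}(b2^d,b2^d)$
proportions, independently of the coarser grids.

Put $\overline E_i=(E_{i+1}+\cdots+E_{i+\pt})/\pt$, and let $d_1$ be the least
integer with $2^{d_1}\geq(\ln n)^8$. Let $\Good$ be the event that all
$E_i\leq4\ln n$ and that, on each dyadic block of $2^d\geq2^{d_1}$ indices,
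\begin{equation}
\left|\mathrm{mean}\,E_i-1\right|\leq2^{-d/3},
\qquad
\left|\mathrm{mean}\,\overline E_i^{\,2}-1-\frac1{b\pt}\right|\leq\frac1{\ln n}.
\label{eq:good}
\end{equation}
Then $\PP(\Good)\to1$. This follows from Chernoff's bound and, for the last
condition, from Hoeffding's inequality, applied after truncation at $4\ln n$ to
boundedly many independent subfamilies.

\subsection{The transform}

Let $\varphi_{j,k}$ be the B-spline of order $\pt$ with support
$[x_{j,k},x_{j,k+\pt}]$, normalised so that the B-splines sum to one. They span a
space $V_j$, and $\varphi_{j,k}=\sum_iH_{j,i,k}\varphi_{j+1,i}$. The matrix $H_j$
is nonnegative, has unit row sums, and has at most $\pt+1$ nonzero entries per
column.

\begin{definition}(non-equispaced CDF wavelets)
The wavelet $\psi_{j,k}$ is the compactly supported spline of order $\pt$ that
has $p$ vanishing moments and the knots $x_{j,k-M+1},\ldots,x_{j,k+M}$ and
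$x_{j+1,2k+1}$. It is unique up to a factor.
\end{definition}

These are the wavelets of \citet{bittner15}. The lifting scheme of
\citet{jansen16} produces them when a centred final update with $p$ coefficients
is used for vanishing moments. Let $\widetilde H_j^T$ be the matrix, in the
B-spline bases, of the projection of $V_{j+1}$ onto $V_j$ along the wavelets.

\begin{definition}(variance propagation, \citealp{jansen16})
Let $W=H_{J-1}\cdots H_L$ and
$\Wt=\widetilde H_L^T\cdots\widetilde H_{J-1}^T$ act on periodic sequences. Then
\[
\kappa_2=\norm{W\Wt}_2,\qquad \kappa_F=\norm{W\Wt}_F/\sqrt{n_L},
\]
in the spectral and the Frobenius norm.
\end{definition}

As $W\Wt$ is a projection of rank $n_L$, both numbers are at least one. For white
noise in the fine scaling coefficients, $\kappa_F^2$ is the total variance after
projection, relative to an orthogonal projection.

\subsection{The rows of the forward transform}

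Given data $f^{(d)}$ at depth $d$, let $\pi^{(d)}_l$ be the polynomial of degree
less than $N$ that interpolates them in $x^{(d)}_{l-M+1},\ldots,x^{(d)}_{l+M}$.
Interpolating subdivision defines $f^{(d-1)}$ by keeping the old values and
evaluating $\pi^{(d)}_l$ in $x^{(d-1)}_{2l+1}$. With square brackets for divided
differences, put
\[
\lambda^{(d)}_lf=\big(x^{(d)}_{l+\pt}-x^{(d)}_l\big)\,
f\big[x^{(d)}_l,\ldots,x^{(d)}_{l+\pt}\big].
\]
The next lemma is a form of the commutation rule of \citet{dgs01}.

\begin{lemma}(rows by subdivision)
Fix $k$, choose data with $\lambda^{(D)}_lf^{(D)}=\delta_{kl}$ for $l\in\ZZ$, and
subdivide. Then $\Wt_{k,i}=\lambda^{(0)}_if^{(0)}$. This vanishes unless
$|i-mk|\leq Cm$.
\label{lem:rows}
\end{lemma}

\proof
Consider the finitely supported functionals $\nu$ on data at a given depth that
annihilate polynomials of degree less than $\pt$. The map
$\nu\mapsto\nu\big((\cdot-x)_+^{\pt-1}\big)$ identifies them with the compactly
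supported splines, and takes the $\lambda_l$ to the B-splines. Composition with
one subdivision step fixes the functionals supported on the coarser grid. Its
kernel is spanned by the interpolation errors in the new knots. These annihilate
polynomials of degree less than $N$, so they correspond to the wavelets. Hence
this composition is the projection along the wavelets, and iteration gives
$\lambda^{(0)}_if^{(0)}=\sum_l\Wt_{l,i}\lambda^{(D)}_lf^{(D)}$. The last claim holds
because subdivision is local and reproduces polynomials.
\qed

From now on $f^{(d)}$ denotes these data, with the row $k$ understood. Put
\[
v_k=m\sum_i\Wt_{k,i}^2,\qquad \overline v=\frac1{n_L}\sum_kv_k .
\]

\begin{lemma}(reduction to rows)
On every grid, $\kappa_2^2\leq C\max v_k$ and
$c\overline v/m\leq\kappa_F^2\leq C\overline v$. On $\Good$, also
$\kappa_2^2\geq c(\ln n)^{-8}\max v_k$ and $\kappa_F^2\geq c(\ln n)^{-8}\overline v$.
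\label{lem:reduction}
\end{lemma}

\proof
The matrix $W$ is nonnegative with unit row sums and column sums $O(m)$, so
$\norm W_2^2\leq Cm$. Each column of $\Wt$ has $O(1)$ nonzero entries. This gives
the upper bounds. For the lower bounds we use the stability of B-splines
\citep[Chapter 5, Section 4]{devore93}. For any knots, a coefficient $s_k$ is
bounded by $C$ times the maximum of the spline on the support of $\varphi_{j,k}$,
and the squared $L_2$ norm of the spline is comparable to
$\sum s_k^2(x_{j,k+\pt}-x_{j,k})$. The first fact gives
$\norm{Ws}_2^2\geq c\norm s_2^2$, which suffices if $D<d_1$. If $D\geq d_1$, the
second gives $\norm{Ws}_2^2\geq c(m/\ln n)\norm s_2^2$ on $\Good$.
\qed

As in \citet{floater11}, we follow the differences between adjacent polynomials.
At any depth,
\[
\pi_l-\pi_{l-1}=\alpha_l\Omega_l,\qquad
\Omega_l(z)=\prod_{|e-l|<M}(z-x_e),\qquad
\alpha_l=(x_{l+M}-x_{l-M})f[x_{l-M},\ldots,x_{l+M}].
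\]
Write $y_e$ for the knots at depth $d$, and let $\pi_l,\alpha_l,\Omega_l$ refer to
depth $d+1$. The value of $f^{(d)}$ in $y_e$ is $\pi_{\floor{e/2}}(y_e)$. Let $I$ be
a set of at most $N+1$ consecutive indices, and $l_0=\floor{\min I/2}$.
Telescoping gives
\begin{equation}
f^{(d)}[y_e:e\in I]=\pi_{l_0}[y_e:e\in I]
+\sum_{\min I<2l<\max I}\alpha_l
\sum_{\substack{e\in I\text{ odd}\\ e>2l}}
\frac{\Omega_l(y_e)}{\prod_{e'\in I\setminus\{e\}}(y_e-y_{e'})}.
\label{eq:divdiff}
\end{equation}
Indeed, each even knot of $I$ is a zero of each $\Omega_l$ that occurs. For the
same reason the even knots cancel from the denominators, so that \emph{only
distances between new knots remain there}.

We normalise by $a^{(d)}_l=m2^{d(p-1)}\alpha^{(d)}_l$. For $\#I=N+1$ the first term
in (\ref{eq:divdiff}) vanishes, and we get a recursion
\begin{equation}
a^{(d)}=K^{(d)}a^{(d+1)}.
\label{eq:recursion}
\end{equation}
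The entry $K^{(d)}_{i,l}$ vanishes unless $|i-2l|<M$. It is a rational function of
boundedly many neighbouring gaps at depth $d$, homogeneous of degree zero, with
sums of gaps as the factors of its denominator. The initial sequence $a^{(D)}$ has
$O(1)$ nonzero entries. The first of them is $m^p$ divided by a product of $p$ sums
of boundedly many coarse gaps.

By the identification in Lemma~\ref{lem:rows}, the functionals $\lambda_l$ satisfy
the refinement equation of B-splines of order $\pt$. The $\alpha_l$ satisfy that of
order $N$. Hence, on every grid,
\begin{equation}
\norm{\lambda^{(d+1)}f^{(d+1)}}_q\leq C\norm{\lambda^{(d)}f^{(d)}}_q,
\qquad
\norm{a^{(d+1)}}_q\leq C\norm{a^{(d)}}_q .
\label{eq:backwards}
\end{equation}
These bounds are local, as each coarse entry is a bounded combination of
neighbouring fine entries.

\subsection{Equispaced knots}

On equispaced knots all $K^{(d)}$ equal one matrix $K=(K_{i-2l})$, with
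\[
\sum_lK_le^{\mathrm{i}l\omega}
=2^{1-p}\sum_{r=0}^{M-1}\binom{M-1+r}{r}\sin^{2r}(\omega/2).
\]
For $1\leq q<\infty$, define $\sigma_q$ by
$\lim_t\norm{K^t}_q^{1/t}=2^{1/q-\sigma_q}$, with operator norms on $\ell_q(\ZZ)$.
By submultiplicativity, for every $\eps>0$,
\begin{equation}
2^{t(1/q-\sigma_q)}\leq\norm{K^t}_q\leq C2^{t(1/q-\sigma_q+\eps)}.
\label{eq:sigma}
\end{equation}
The number $\sigma_q$ is the usual $L_q$ smoothness exponent of the dual scaling
function \citep{villemoes94}, and $\sigma_2>0$ is the classical condition for the
equispaced wavelets to be a Riesz basis. For fixed $\pt$, $\sigma_q\to\infty$ as
$p\to\infty$ \citep[Sections 7.1 and 8.3]{daubechies92}.

\begin{lemma}
Let $a\neq0$ be finitely supported, and let $|K^t|$ be the matrix of absolute
values. Then $\norm{K^ta}_q\asymp\norm{K^t}_q\asymp\norm{\,|K^t|\,}_q$, uniformly
in $t$. The function $q\mapsto\sigma_q$ is continuous.
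\label{lem:regular}
\end{lemma}

\proof
Let $\delta$ be the unit sequence at zero. The columns of $K^t$ are the shifts by
multiples of $2^t$ of $K^t\delta$, which is supported in $|i|<M2^t$. So both
operator norms are comparable to $\norm{K^t\delta}_q$, and H\"older's inequality
gives the continuity. The entries with $|i|<M2^t$ depend only on the input in
$|l|<2M$. There $\delta$ agrees with a fixed finite combination of shifts of $a$,
found from a triangular system. Hence $\norm{K^t\delta}_q\leq C\norm{K^ta}_q$.
\qed

\section{The variance propagation on random knots}
\label{sec:main}

\subsection{Main contribution: the growth exponents}

\begin{definition}(tail index)
\begin{equation}
\theta=\max_{2\leq R\leq\max(2,\,\pt-1)}
\left(1-\frac{\floor{\log_2(R+1)}}{R}\right),
\qquad \xi=\frac b\theta .
\label{eq:theta}
\end{equation}
\end{definition}
Thus $1/2\leq\theta<1$, and $\xi$ does not depend on $p$.

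\begin{thm}(Main result: growth of the variance propagation)
Let $\pt\geq3$. Let $n\to\infty$ and $m\to\infty$, with
$\ln m/\ln n\to\mu\in[0,1)$. Then, in probability,
\begin{align}
\frac{\ln\kappa_2}{\ln n}&\to
\max\left\{0,\;-\mu\sigma_2,\;\frac1\xi-\mu\Big(\sigma_\xi+\frac12\Big)\right\},
\label{eq:law2}\\
\frac{\ln\kappa_F}{\ln n}&\to
\max\left\{0,\;-\mu\sigma_2,\;\frac1\xi-\frac12-\mu\sigma_\xi\right\}.
\label{eq:lawF}
\end{align}
For $\pt\leq2$ the right hand sides are upper bounds, up to $o_P(1)$.
\label{thm:main}
\end{thm}

When the second and third terms are negative, the limit itself can be found.

\begin{thm}(the stable range)
Let $\pt\geq1$, $\sigma_2>0$ and $\ln m/\ln n\to\mu\in(0,1)$. On equispaced knots,
$\kappa_2$ and $\kappa_F$ have finite limits $\kappa_2^\circ$ and $\kappa_F^\circ$.
On random knots, in probability,
\begin{align*}
\kappa_2^2&\to\Big(1+\frac1{b\pt}\Big)(\kappa_2^\circ)^2
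&&\text{if }\ \mu\Big(\sigma_\xi+\frac12\Big)>\frac1\xi,\\
\kappa_F^2&\to\Big(1+\frac1{b\pt}\Big)(\kappa_F^\circ)^2
&&\text{if }\ \mu\sigma_\xi>\frac1\xi-\frac12 .
\end{align*}
\label{thm:stable}
\end{thm}

For $b=1$ and $\pt=2$ the factor is $3/2$. The same factor is known from kernel
estimators of convolution type on random designs \citep{chu91}, and it has the
same cause: observations are weighted by spacings.

\begin{thm}(variance averaged over the design)
There is a constant $m_0$ such that the following holds whenever $m\geq m_0$.
\begin{enumerate}
\item If $b=1$ and $\pt\geq3$, then $\EE\kappa_F^2=\infty$.
\item If $b\geq2$ and $\sigma_2>0$, then $\EE\kappa_F^2\leq C$.
\end{enumerate}
\label{thm:mean}
\end{thm}

\subsection{Examples}

For $b=1$ the first tail indices are as follows.
\[
\begin{array}{c|cccccc}
\pt & 3,4,5 & 6 & 7,8,9,10 & 11 & 12 & \to\infty\\ \hline
\xi & 2 & 5/3 & 3/2 & 10/7 & 11/8 & \to1
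\end{array}
\]
The projection $W\Wt$ consists of the full forward transform, a coordinate
projection and the inverse transform. So the condition number of the full
transform is at least $\kappa_2$, whatever the normalisation of the wavelets.
For $\pt\geq3$ the case $\mu=0$ shows that it is at least $n^{1/\xi-o_P(1)}$.

For cubic splines, (\ref{eq:lawF}) is the same as on equispaced knots, but
(\ref{eq:law2}) is not. With two vanishing moments, as in the experiments of
\citet{jansen16}, the known value $\sigma_2\approx-0.82$ gives
$\kappa_F\approx m^{0.82}$ and $\kappa_2\approx n^{1/2}m^{0.32}$. With six vanishing
moments $\sigma_2\approx0.34$, and $\kappa_2$ passes from polynomial growth to a
finite limit at $\mu=1/(1+2\sigma_2)\approx0.59$. From quintic splines on, even
$\kappa_F$ grows polynomially for small $\mu$, for every $p$.

\section{Clusters of knots at the finest scales}
\label{sec:clusters}

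The index (\ref{eq:theta}) has the following origin. A run of $R$ gaps of size
$\delta$ has probability of order $\delta^{bR}$. By (\ref{eq:divdiff}), a
subdivision step that adds $o$ knots to this cluster can amplify by
$\delta^{-(o-1)}$. Building the cluster from one knot takes at least
$\ell=\floor{\log_2(R+1)}$ steps, and the amplification is then
$\delta^{-(R-\ell)}$. The first proposition shows that longer, nested or multiple
clusters do no worse than the maximum in (\ref{eq:theta}). Write
\[
Q^{(d)}_i=\pi^{(d)}_{\floor{i2^{-d}}},\qquad
\overline a^{(d)}_i=\sum_{|l-\floor{i2^{-d}}|\leq4N}|a^{(d)}_l| .
\]

\begin{prop}(upper bound for the last steps)
For each fixed $d$ with $1\leq d\leq D$ there is a constant $C_d$ such that
\[
\big|m\lambda^{(0)}_i\big(f^{(0)}-Q^{(d)}_i\big)\big|\leq A_i\,\overline a^{(d)}_i,
\qquad
A_i=C_d\Big(1+\sum_gE_g\Big)^{C_d}\prod_g\min(1,E_g)^{-\theta},
\]
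where $g$ runs over $|g-i|\leq C2^d$. In particular $\EE A_i^q<\infty$ for all
$q<\xi$.
\label{prop:upper}
\end{prop}
\proof See Appendix~\ref{app:upper}.\medskip

The second proposition shows that the amplification does occur. No cancellation
prevents it, whatever the data at the coarser depths.

\begin{prop}(lower bound for the last steps)
Let $\pt\geq3$, fix $d$ with $\pt\leq d\leq D$, and let $U\geq2$. Condition on the
points $u_{2^dl}$, $l\in\ZZ$, and suppose that their gaps lie in $[1/U,U]$. Then,
for all $l$ and $\tau>0$,
\[
\PP\Big(\max_{|i-2^dl|\leq N2^d}|m\Wt_{k,i}|\geq\tau\Big)
\geq c_d\,U^{-C}\min\Big\{1,\big(|a^{(d)}_l|/\tau\big)^\xi\Big\},
\]
where $c_d>0$, and $C$ does not depend on $d$.
\label{prop:lower}
\end{prop}
\proof See Appendix~\ref{app:lower}.

\section{From the clusters to the multiscale transform}
\label{sec:multiscale}

\subsection{The coarse scales}

At large depths the grid is locally almost equispaced, and
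(\ref{eq:recursion}) is a summable perturbation of the equispaced recursion, in
the spirit of \citet{dyn95}. The perturbation is small only in the mean, so we
bound each entry separately. We write $\norm\cdot_{L_w}$ for the norm of a random
variable.

\begin{lemma}(a deterministic majorant)
For each $w\geq1$ there is a $d_0$ with the following property. For
$d_0\leq d\leq D$ there are deterministic sequences $\widehat a^{(d)}$ such that
$\norm{a^{(d)}_l}_{L_w}\leq\widehat a^{(d)}_l$ and, for all $q\geq1$ and $\eps>0$,
\[
\norm{\widehat a^{(d)}}_q\leq C2^{(D-d)(1/q-\sigma_q+\eps)}.
\]
If also $d\geq d_1$, then on $\Good$ we have $|a^{(d)}_l|\leq\widehat a^{(d)}_l$ and
\begin{equation}
\norm{a^{(d)}-K^{D-d}a^{(D)}}_q\leq
C\big(2^{-d/3}+m/n\big)2^{(D-d)(1/q-\sigma_q+\eps)}.
\label{eq:perturbation}
\end{equation}
\label{lem:majorant}
\end{lemma}

\proof
Let $\varrho$ be the largest ratio of two gaps on which $K^{(e)}_{i,l}$ depends.
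Then $|K^{(e)}_{i,l}-K_{i-2l}|\leq C(\varrho-1)\varrho^C$. For $1\leq s\leq c2^e$, the
mean of $2^e$ of the $E_i$ differs from one by $O(\sqrt s\,2^{-e/2})$ in $L_s$, and
its reciprocal is bounded in $L_s$. Moreover $\ln G'$ is Lipschitz. So, if $d_0$ is
large and $e\geq d_0$,
\[
\norm{K^{(e)}_{i,l}-K_{i-2l}}_{L_{we^2}}\leq\eps_e:=C\big(2^{-e/3}+2^{e-J}\big),
\qquad \norm{a^{(D)}_l}_{L_{2w}}\leq C .
\]
On $\Good$, the same bounds hold pointwise at depths from $d_1$ on. We may assume
$\sum_{e\geq d_0}e^{-2}\leq1/2$.

Expand $K^{(d)}\cdots K^{(D-1)}a^{(D)}$ by writing $K^{(e)}=K+(K^{(e)}-K)$. In each
term, replace every maximal power $K^t$ by $|K^t|$. Replace $K^{(e)}-K$ by $\eps_e$
times the matrix with ones in $|i-2l|<M$, and $a^{(D)}$ by $C$ times the indicator
of a bounded window containing its support. Let $\widehat a^{(d)}$ be the sum of
the resulting terms. An entry of an original term is a deterministic combination
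of products, each with one entry of $a^{(D)}$ and at most one entry of each
$K^{(e)}-K$. The inequalities of Minkowski and H\"older therefore give the bound in
$L_w$. The pointwise bound on $\Good$ is immediate.

By (\ref{eq:sigma}) and Lemma~\ref{lem:regular},
$\norm{\widehat a^{(d)}}_q\leq C2^{(D-d)(1/q-\sigma_q+\eps)}\prod_e(1+C\eps_e)$, and
the product is bounded. Leaving out the unperturbed term replaces the product by
$\prod_e(1+C\eps_e)-1$, which gives (\ref{eq:perturbation}).
\qed

\begin{lemma}(decomposition of a row)
For each $w\geq1$ there is a $d_0$ such that, for $D\geq d_0$,
\[
m\Wt_{k,i}=T^*_{k,i}+\sum_{d=d_0}^DT^{(d)}_{k,i},\qquad
|T^*_{k,i}|\leq A_iZ^{(d_0)}_{k,i},\qquad
|T^{(d)}_{k,i}|\leq\overline E_iZ^{(d)}_{k,i}.
\]
Here $\norm{Z^{(d)}_{k,i}}_{L_w}\leq r^{(d)}_{k,i}$, and
$Z^{(d)}_{k,i}\leq r^{(d)}_{k,i}$ on $\Good$ if $d\geq d_1$. The sequence $r^{(d)}_k$
is deterministic, constant on dyadic blocks of length $2^d$, supported in
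$|i-mk|\leq Cm$, and
\begin{equation}
\norm{r^{(d)}_k}_q\leq Cm^{1/q}\,2^{-(D-d)(\sigma_q-\eps)}
\qquad(q\geq1,\ \eps>0).
\label{eq:r}
\end{equation}
\label{lem:decomposition}
\end{lemma}

\proof
Put $T^*_{k,i}=m\lambda^{(0)}_i(f^{(0)}-Q^{(d_0)}_i)$ and
$T^{(d)}_{k,i}=m\lambda^{(0)}_i(Q^{(d)}_i-Q^{(d+1)}_i)$, with $Q^{(D+1)}_i=0$. For a
polynomial, $\lambda^{(0)}_i$ equals $(x_{i+\pt}-x_i)/\pt!$ times a value of the
derivative of order $\pt$ in $[x_i,x_{i+\pt}]$. For $d<D$, the polynomial
$Q^{(d)}_i-Q^{(d+1)}_i$ interpolates values that are sums of neighbouring terms
$\pm\alpha^{(d+1)}_l\Omega_l$. By scaling,
$|T^{(d)}_{k,i}|\leq\overline E_iY\,\overline a^{(d+1)}_i$. Here $Y$ is a constant times a
fixed power of the largest of the numbers $(h2^{-d})^{\pm1}$, over boundedly many
gaps $h$ at depth $d$. For $d=D$ the same holds with $\overline a^{(D+1)}_i$ replaced
by the indicator of $O(1)$ blocks of length $m$. The variable $Y$ is bounded in
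$L_{2w}$ for large $d$, and bounded on $\Good$ for $d\geq d_1$. Now apply
Proposition~\ref{prop:upper} with $d=d_0$, and Lemma~\ref{lem:majorant} with $2w$.
Repeating each entry $2^d$ times multiplies an $\ell_q$ norm by $2^{d/q}$, which
gives (\ref{eq:r}).
\qed

\subsection{Upper bounds}
\label{subsec:upper}

Fix $\eps>0$. In factors $n^{C\eps}$ below, $C$ does not depend on $\eps$. Take
$w=3/\eps$ in Lemma~\ref{lem:decomposition}. There are $O(n\ln n)$ relevant triples
$(k,i,d)$, so by Markov's inequality all $Z^{(d)}_{k,i}\leq n^\eps r^{(d)}_{k,i}$,
except with probability $O(1/n)$. On $\Good$, using (\ref{eq:good}) in the first
case, we obtain for all $k$
\begin{equation}
m^{-1/2}\norm{T^{(d)}_k}_2\leq C2^{-(D-d)(\sigma_2-\eps)}\times
\begin{cases}1,&d\geq d_1,\\ n^{2\eps},&d<d_1.\end{cases}
\label{eq:light}
\end{equation}

For the remaining term put $z_{k,i}=A_ir^{(d_0)}_{k,i}$. Choose $q<\xi$ close to
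$\xi$, with $q>2$ if $\xi>2$. Proposition~\ref{prop:upper} and (\ref{eq:r}) give
$\EE\sum_{k,i}z_{k,i}^q\leq Cn\,m^{-q(\sigma_q-\eps)}$. By the continuity of
$\sigma_q$, except with probability $O(n^{-c})$,
\[
\Big(\sum_{k,i}z_{k,i}^q\Big)^{1/q}\leq\tau:=n^{1/\xi+3\eps}m^{-\sigma_\xi}.
\]
If $\xi\leq2$, this implies $\sum_{k,i}z_{k,i}^2\leq\tau^2$. If $\xi>2$, then
$\EE\sum_iz_{k,i}^2\leq Cm^{1-2\sigma_2+2\eps}$, which controls the mean over $k$. To
control the maximum, split the $A_i$ into boundedly many independent families. A
sum $X$ of independent variables with values in $[0,\tau^2]$ satisfies
$\EE e^{X/\tau^2}\leq e^{2\EE X/\tau^2}$. So it exceeds $2\EE X+3\tau^2\ln n$ with
probability at most $n^{-3}$. Apply this to $\min(z_{k,i}^2,\tau^2)$.

In both cases we conclude that, except with probability $O(n^{-c})$,
\begin{align}
\max_k\,m^{-1/2}\norm{T^*_k}_2
&\leq n^{C\eps}\big(m^{-\sigma_2}+n^{1/\xi}m^{-\sigma_\xi-1/2}\big),
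\label{eq:heavymax}\\
\Big(\frac1{n_L}\sum_km^{-1}\norm{T^*_k}_2^2\Big)^{1/2}
&\leq n^{C\eps}\big(m^{-\sigma_2}+n^{1/\xi-1/2}m^{-\sigma_\xi}\big).
\label{eq:heavymean}
\end{align}
These estimates are uniform in $D\geq d_0$. Since
$v_k^{1/2}=m^{-1/2}\norm{m\Wt_{k,\cdot}}_2$, they prove the upper bounds in
Theorem~\ref{thm:main}, for every $\pt$, by (\ref{eq:light}) and
Lemma~\ref{lem:reduction}.

\subsection{Lower bounds}

We first show that on $\Good$, for fixed $d$ and $q$, and uniformly in $k$,
\begin{equation}
\norm{a^{(d)}}_q\geq m^{1/q-\sigma_q}\,n^{-o(1)}.
\label{eq:mass}
\end{equation}
If $\mu=0$, the first nonzero entry of $a^{(D)}$ is at least $c(\ln n)^{-p}$, and
(\ref{eq:backwards}) loses only $C^D=n^{o(1)}$.

Let $\mu>0$, fix a small $\eta>0$, and put $d'=\ceil{\eta D}$. Up to a shift and a
factor comparable to one, $a^{(D)}$ is within $O(m^{-1/3}+m/n)$ of its equispaced
value, a fixed nonzero sequence. Since $\mu<1$, the number $2^{-d'/3}+m/n$ is at
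most a fixed negative power of $n$. Lemma~\ref{lem:regular}, (\ref{eq:sigma}) and
(\ref{eq:perturbation}), with $\eps$ small enough, give
\[
\norm{a^{(d')}}_q\geq c\,2^{(D-d')(1/q-\sigma_q)} .
\]
Passing to depth $d$ by (\ref{eq:backwards}) loses $m^{C\eta}$. This proves
(\ref{eq:mass}).

At depth $d'$ all gaps are comparable to $2^{d'}$, and so
$\norm{a^{(d')}}_2\leq Cm\norm{\lambda^{(d')}f^{(d')}}_2$. The first inequality in
(\ref{eq:backwards}) now gives $v_k^{1/2}\geq cm^{-\sigma_2-C\eta}$ for all $k$. This
accounts for the terms $-\mu\sigma_2$ in Theorem~\ref{thm:main}. The terms $0$ follow
from $\kappa_2\geq\kappa_F\geq1$.

For the third terms let $\pt\geq3$ and $U=n^\eps$. Fix $d$ so large that all gaps
at depth $d$ lie in $[1/U,U]$ with probability tending to one. Condition on a grid
at that depth with this property and with (\ref{eq:mass}) for $q=\xi$. Put
$\tau=n^{1/\xi-C_1\eps}m^{-\sigma_\xi}$. The event in Proposition~\ref{prop:lower}
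depends only on the splits within $O(1)$ intervals of depth $d$ around the
index $l$. Select $cn_L$ rows with well separated supports. In each row select a
residue class of $l$, modulo a large constant, that carries a fixed fraction of
$\norm{a^{(d)}}_\xi^\xi$. The selected events are conditionally independent. By
(\ref{eq:mass}), their probabilities sum to at least
\[
c\,n^{-C\eps}\,n_L\min\big\{1,\;m^{1-\xi\sigma_\xi}n^{-\eps}\tau^{-\xi}\big\}
=c\,n^{-C\eps}\min\big\{n_L,\;n^{(C_1\xi-1)\eps}\big\}.
\]
This tends to infinity if $C_1=C+2$ and $\eps$ is small, because $\mu<1$. So with
probability tending to one, some $|m\Wt_{k,i}|\geq\tau$. Then
$\max v_k\geq\tau^2/m$ and $\overline v\geq\tau^2/n$. Lemma~\ref{lem:reduction}
completes the proof of Theorem~\ref{thm:main}.
\qed

\subsection{Proofs of Theorems \ref{thm:stable} and \ref{thm:mean}}

For Theorem~\ref{thm:stable}, put $\Gamma=W^TW/m$ and $\Sigma=m\Wt\Wt^T$. Both are
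cyclic band matrices of bounded width. The number $\kappa_2^2$ is the largest
eigenvalue of $\Gamma\Sigma$, and $\kappa_F^2=\mathrm{tr}(\Gamma\Sigma)/n_L$.

On $\Good$, and for $|i-mk|\leq Cm$, we have $x_i=x_{mk}+\gamma_k(i-mk)+o(m)$
uniformly, where $\gamma_k$ is the local value of $G'$. The fine gaps are $o(m)$.
Hence $W_{i,k}=\varphi(i/m-k)+o(1)$, with $\varphi$ the cardinal B-spline. So the
entries of $\Gamma$ converge uniformly to the inner products of the integer shifts
of $\varphi$.

Fix an integer $t$. The sum of the $T^{(d)}_{k,i}$ over $d\geq D-t$ is
$m\lambda^{(0)}_iQ^{(D-t)}_i$. The grids that determine $Q^{(D-t)}_i$ converge, after
rescaling, to equispaced ones. The factor $\gamma_k$ in $x_{i+\pt}-x_i$ cancels a
factor $1/\gamma_k$ in the derivative of $Q^{(D-t)}_i$. Thus, uniformly,
\[
m\lambda^{(0)}_iQ^{(D-t)}_i
=\overline E_i\big(\widetilde\varphi_t(i/m-k)+o(1)\big),
\]
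where $\widetilde\varphi_t$ is a fixed, compactly supported, piecewise polynomial
function. In the norm $m^{-1/2}\norm\cdot_2$, the other $T^{(d)}_k$ contribute at
most $C2^{-t\sigma_2/2}+o(1)$, by (\ref{eq:light}) with $\eps$ small. The term
$T^*_k$ contributes $o(1)$. This holds uniformly in $k$ under the first condition of
the theorem, by (\ref{eq:heavymax}). It holds in mean square over $k$ under the
second, by (\ref{eq:heavymean}).

The same decomposition applies to equispaced knots, where $\overline E_i=1$ and
$A_i$ is bounded. It shows that $\widetilde\varphi_t$ converges in $L_2$ to a
function $\widetilde\varphi$, and that the entries of $\Sigma$ then converge to the
inner products of the shifts of $\widetilde\varphi$. As $n_L\to\infty$,
$(\kappa_2^\circ)^2$ and $(\kappa_F^\circ)^2$ exist. They are the maximum and the
mean of the product of the symbols of the two limiting circulant matrices.

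On random knots, (\ref{eq:good}) multiplies each Riemann sum
$m^{-1}\sum_i\widetilde\varphi_t(i/m-k)\widetilde\varphi_t(i/m-l)$ by
$1+1/(b\pt)$ in the limit, once the weights $\overline E_i^{\,2}$ are inserted. Let
$n\to\infty$ and then $t\to\infty$. The entries of $\Sigma$ converge to $1+1/(b\pt)$
times their equispaced limits, uniformly in the first case and in the mean in the
second. This proves Theorem~\ref{thm:stable}. It also shows that $\overline v$ has a
finite limit in the second case.

For the first part of Theorem~\ref{thm:mean}, fix $n$ and $m$. With positive
probability, all gaps at depth $\pt$ lie in a fixed interval $[1/U,U]$. On that
event, (\ref{eq:backwards}) bounds $\max_l|a^{(\pt)}_l|$ from below.
Proposition~\ref{prop:lower} and Lemma~\ref{lem:reduction} give
$\liminf_{\tau\to\infty}\tau^\xi\,\PP(\kappa_F>\tau)>0$, and $\xi\leq2$ when $b=1$.

For the second part, $\xi>2$. Choose $2<q<\xi$, and $w$ with $1/q+1/w=1/2$. By
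Lemma~\ref{lem:decomposition} and the inequalities of H\"older and Minkowski,
$(\EE v_k)^{1/2}\leq Cm^{-1/2}\sum_d\norm{r^{(d)}_k}_2\leq C$. Now use
Lemma~\ref{lem:reduction}.
\qed

\section{Estimation on a random design}
\label{sec:estimation}

We return to the circle of length one. A function $h$ is observed at the origin and
at the design points, with independent Gaussian errors of fixed variance. The fine
scaling coefficient $s_{J,i}$ is the mean of the $b$ observations in
$[x_i,x_{i+1})$. For $b=1$ it is the observation itself, without a prefilter.
\emph{Risk} means the expected integrated squared error, given the design. For
$0<s\leq\pt$, we say that $h$ is H\"older-$s$ if its derivative of order
$\ceil s-1$ is H\"older continuous with exponent $s+1-\ceil s$. The minimax rate for
such functions is $n^{-2s/(2s+1)}$.

\begin{corollary}(linear smoothing)
Let $h$ be H\"older-$s$, and let $m\asymp n^\mu$ with $\mu=2s/(2s+1)$. Consider the
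estimator that discards all wavelet coefficients from scale $L$ on. Its risk is
$O_P(n^{-2s/(2s+1)})$ if
\[
\sigma_2>0\qquad\text{and}\qquad\mu\sigma_\xi>1/\xi-1/2 .
\]
If $\pt\geq3$ and either inequality is strictly reversed, its risk exceeds this rate
by a positive power of $n$, with probability tending to one.
\label{cor:linear}
\end{corollary}

\proof
Work on $\Good$. By the stability of B-splines, the integrated variance is
comparable to $\overline v/m$. For the bias on a coarse interval, take a Taylor
polynomial of $h$ there. Its fine B-spline coefficients differ from its values in
$[x_i,x_{i+1})$ by $O(\ln n/n)$. Near that interval they therefore differ from the
expectations of the $s_{J,i}$ by $O(n_L^{-s}+\ln n/n)$. The transform reproduces the
polynomial, and $\sum_i|\Wt_{k,i}|\leq Cv_k^{1/2}$. So the integrated squared bias
is at most
\begin{equation}
C\,\overline v\,\big(n_L^{-s}+\ln n/n\big)^2 .
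\label{eq:bias}
\end{equation}
The risk is thus comparable to $\overline v\,n^{-2s/(2s+1)}$. Apply the proof of
Theorem~\ref{thm:stable} for the first claim, and Theorem~\ref{thm:main} with
Lemma~\ref{lem:reduction} for the second.
\qed

For $b=1$ and $\pt\leq5$, stability on equispaced knots is therefore enough, for
every $s$. For $b=1$ and $\pt\geq6$, every CDF wavelet fails for small $s$.

Thresholding requires control of the individual variances, and it is the exponent
of $\kappa_2$ that tells how many fine scales to drop.

\begin{corollary}(soft thresholding)
Let $\sigma_2>0$, and let $m\asymp n^\mu$ with $0<\mu<1$ and
$\mu(\sigma_\xi+1/2)>1/\xi$. Discard the wavelet coefficients from scale $L$ on. Keep
the scaling coefficients at a fixed coarsest scale, and soft threshold each
remaining wavelet coefficient at $\sqrt{2\ln n}$ times its standard deviation. If
$h$ consists of finitely many H\"older-$s$ pieces, possibly with jumps, and
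$\mu\leq\min(1,2s)/(2s+1)$, then the risk is $O_P(n^{-2s/(2s+1)}\ln n)$.
\label{cor:threshold}
\end{corollary}

\proof
Apply (\ref{eq:light}) and (\ref{eq:heavymax}) with each scale $j\leq L$ as the
coarse scale. With probability tending to one, $\Good$ holds and the $v_k$ are
bounded at all these scales. The gaps at scale $j\leq L$ are then comparable to
$2^{-j}$. Normalise the wavelets in $L_2$. A wavelet coefficient at scale $j<L$ is
$2^{-j/2}$ times a bounded local combination of scaling coefficients at scale $j+1$,
and it vanishes on polynomials of degree less than $\pt$. So its variance is
$O(1/n)$. As in (\ref{eq:bias}), its mean is $O(2^{-j/2}(2^{-js}+\ln n/n))$, except
for $O(1)$ coefficients per scale.

For a Gaussian variable with mean $\beta$ and variance $\varsigma^2$, this
thresholding has risk at most
$(2\ln n+1)(\varsigma^2/n+\min(\beta^2,\varsigma^2))$ \citep{donoho94}. The wavelets
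of one scale have bounded overlap, so scale $j$ has risk at most
$C\ln n\,(\min(2^{-2js},2^j/n)+1/n)$. The square roots of these bounds sum to
$O(n^{-s/(2s+1)}\sqrt{\ln n})$. The coarsest coefficients add $O(1/n)$ to the risk.
The discarded scales add $O(n_L^{-2s}+n_L^{-1})$, which is $O(n^{-2s/(2s+1)})$ by the
assumption on $\mu$.
\qed

The estimator does not use $s$. Since $\sigma_\xi\to\infty$ with $p$, one choice of
$p$ and $\mu$ covers any given compact range of $s$ in $(0,\pt]$.

\section{Conclusion and outlook}

On random knots, the variance of a CDF transform of order three or more is governed
by the smoothness of the equispaced dual and by the tail index of the clusters.
Vanishing moments improve the former and leave the latter unchanged. They confine
the instability to ever finer scales, but never remove it. Using every second design
point as a knot doubles the tail index, which is enough for the average variance at
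every order.

Several questions remain. We have not treated boundary wavelets on an interval, the
exact tail index for orders one and two, or the factors $n^{o(1)}$ at the critical
values of $\mu$. The variance minimising update of \citet{jansen16} is not covered
either. Theorem~\ref{thm:main} provides the growth rates against which that update
can be measured.

\appendix
\section*{Appendices}

\section{Proof of Proposition \ref{prop:upper}}
\label{app:upper}

We first bound the left hand side by products of distances. Then we count powers on
clusters, as is done for Feynman integrals \citep{weinberg60}.

Write $\cut x=\min(1,|x|)$. Call a factor \emph{tame} if it is at most
$C_d(1+\sum_gE_g)^{C_d}$. The \emph{valuation} of an index is the exponent of $2$ in
it, and is infinite for $0$. The new knots at depth $t$ are the $x_e$ for which $e$
has valuation $t$. Let $\Pi_t$ be the product of $\cut{x_{e'}-x_e}^{-1}$ over all
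pairs of consecutive indices $e<e'$ of valuation $t$ within $C2^d$ of $i$.

Subtract $Q^{(d)}_i$ from all data. This does not change the $\alpha_l$. Let $\beta_t$
be the largest modulus of a Taylor coefficient at $x_i$ of the polynomials
$\pi^{(t)}_l$ with $|l-\floor{i2^{-t}}|\leq4N$. Then $m\beta_d$ is at most
$\overline a^{(d)}_i$ times a tame factor. The Newton coefficients of $\pi^{(t)}_l$
are given by (\ref{eq:divdiff}), in which the $\alpha$'s have modulus at most
$2\beta_{t+1}$. For increasing points $z_1,\ldots,z_o$ and any $r$, we have
$\prod_{r'\neq r}|z_r-z_{r'}|\geq\prod_{r'<o}(z_{r'+1}-z_{r'})$. As only new knots
remain in the denominators, $\beta_t\leq\Pi_t\beta_{t+1}$ up to a tame factor. Hence
$m\beta_1\leq\Pi\,\overline a^{(d)}_i$ up to a tame factor, where
$\Pi=\Pi_1\cdots\Pi_{d-1}$.

The functional $\lambda^{(0)}_i$ is a difference of two divided differences, each on
a set $I$ of $\pt$ consecutive indices. Apply (\ref{eq:divdiff}) to such a set. Let
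$\partial I$ consist of the even indices that are adjacent to $I$ but not in it.
These lie within $\pt-1\leq N-2$ of any $2l$ inside $I$, so they too give zeros of
$\Omega_l$. Up to a tame factor, the fraction with index $e$ in (\ref{eq:divdiff}) is
therefore at most
\[
B_{I,e}=\prod_{e'\in\partial I}\cut{x_e-x_{e'}}\Big/
\prod_{e'\in I\setminus\{e\},\ e'\text{ odd}}\cut{x_e-x_{e'}} .
\]
It remains to show that $F\leq C_d\prod_g\cut{E_g}^{-\theta}$ for $F=\Pi$ and for
$F=\Pi B_{I,e}$.

For a set $Z$ of gaps, consider the factors of $F$ that span only gaps in $Z$. Let
$\mathrm{ord}(Z)$ be their number in the denominator minus their number in the
numerator. Each factor is comparable to the largest $\cut{E_g}$ that it spans. So,
with $Z_s=\{g:E_g<\exp(-s)\}$,
\[
\ln F=\int_0^\infty\mathrm{ord}(Z_s)\,ds+O(1),\qquad
\ln\prod_g\cut{E_g}^{-1}=\int_0^\infty\#Z_s\,ds .
\]
It suffices to prove $\mathrm{ord}(Z)\leq\theta\,\#Z$. Both sides are additive over
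maximal runs of gaps. So let $Z$ be a run of $R$ gaps, with set of knot indices $\Cl$.

Let $\nu_t(\Cl)$ be the number of indices of valuation $t$ in $\Cl$, reduced by one if
it is positive. Any $R+1$ consecutive integers contain a complete residue system
modulo $2^\ell$, with $\ell=\floor{\log_2(R+1)}$. They therefore have at least $\ell+1$
distinct valuations, and
\begin{equation}
\sum_{t\geq0}\nu_t(\Cl)\leq R-\floor{\log_2(R+1)}.
\label{eq:valuations}
\end{equation}
The product $\Pi$ contributes at most $\sum_{t\geq1}\nu_t(\Cl)\leq R/2\leq\theta R$ to
the order. This settles $F=\Pi$, and also $F=\Pi B_{I,e}$ if $e\notin\Cl$.

If $e\in\Cl$, put $\Cl'=\Cl\cap I$. It spans $R'\leq\pt-1$ gaps. The factor $B_{I,e}$
contributes $\nu_0(\Cl')-\#(\partial I\cap\Cl)$. Each even index of
$\Cl\setminus\Cl'$ raises $\sum_{t\geq1}\nu_t$ by at most one. Thus
\[
\mathrm{ord}(Z)\leq\sum_{t\geq0}\nu_t(\Cl')
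+\#\{e'\in\Cl\setminus\Cl':\ e'\text{ even},\ e'\notin\partial I\}.
\]
The first term is at most $\theta R'$, by (\ref{eq:valuations}) and (\ref{eq:theta}).
Each index in the second term has its own odd neighbour in $\Cl\setminus\Cl'$, on the
side of $I$. So that term is at most $(R-R')/2$, and
$\mathrm{ord}(Z)\leq\theta R$.

Finally, the $E_g$ are independent with exponential tails, and
$\EE\cut{E_g}^{-q\theta}<\infty$ when $q\theta<b$.
\qed

\section{Proof of Proposition \ref{prop:lower}}
\label{app:lower}

Let $R\leq\pt-1$ attain the maximum in (\ref{eq:theta}), and let
$\ell=\floor{\log_2(R+1)}$. Then $\xi=bR/(R-\ell)$. We have
$2^\ell\leq R\leq2^{\ell+1}-2$, because $R=2^\ell-1$ gives a smaller ratio than $R-1$.

With probability at least $c_d$, all splits from depth $d$ down to depth $\ell$ within
$4N$ intervals of $x^{(d)}_l$ fall in the middle third. The gaps at depth $\ell$ there
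are then at least $c_d/U$. By the local form of (\ref{eq:backwards}), some knot at
depth $\ell$ between $x^{(d)}_{l-M}$ and $x^{(d)}_{l+M}$ carries a value $\alpha^{(\ell)}$
of modulus at least $c_d|\alpha^{(d)}_l|$. Condition on the grid at depth $\ell$, and
renumber so that this knot has index $0$. Below, multiplicative constants may depend
on $d$, but exponents of $U$ do not.

\emph{The cluster.} Let $\Cl=\{-\floor{R/2},\ldots,\ceil{R/2}\}$ and
$0<\delta\leq c_d/U$, with $c_d$ small. The only index of $\Cl$ present at depth
$\ell$ is $0$. For $t=\ell-1,\ldots,0$, we require that each new knot with fine index
$i\in\Cl$ satisfies $|u_i-u_0-i\delta|\leq\delta/4$. We require that the other new
knots within $2N$ intervals of depth $\ell$ fall in the middle third. The gaps inside
$\Cl$ are then comparable to $\delta$, and the other gaps nearby lie between $c_d/U$
and $CU$.

A new knot at depth $t$ that extends the cluster adds $2^t$ fine gaps to its span. By
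the Beta law, it meets its requirement with probability at least
$c(\delta/U)^{b2^t}$. Every other requirement has probability at least $c$. The product
of these bounds is $c(\delta/U)^{bR}$. Conditionally on its requirement, each knot of
$\Cl$ has a density comparable to the uniform one on an interval of length comparable
to $\delta$.

\emph{One step.} Consider the step to depth $t$. Write $y_e$ for the knots at that
depth, and $o_t$ for the number of new knots in $\Cl$. Both $y_{-1}$ and $y_1$ belong to
the cluster, since $2^{\ell-1}\leq\floor{R/2}$. The cluster lies inside the window
$|e|\leq M$, since $R\leq N-2$. By (\ref{eq:divdiff}),
\[
\frac{\alpha^{(t)}_0}{y_M-y_{-M}}
=\sum_{e\text{ odd}}\frac{\eta_e(y_e)}{\prod_{e'\text{ odd},\,e'\neq e}(y_e-y_{e'})},
\]
with all indices in the window. The $\eta_e$ are polynomials of degree less than $N$
that do not depend on the new knots. They satisfy
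$\eta_1-\eta_{-1}=\alpha^{(t+1)}_0\omega$, where $\omega$ is the product of the factors
of $\Omega_0$ whose zeros lie outside the window. In particular
$|\omega(y_0)|\geq c_dU^{-C}$.

Fix all new knots except $y_{\pm1}$. Let $\chi(z)$ be the product of $z-y_e$ over the
other odd $e$ in the window. Multiply the last display by
$(y_1-y_{-1})\chi(y_1)\chi(y_{-1})$. The result is a polynomial of bounded degree in
$(y_{-1},y_1)$, of the form
\[
\eta_1(y_1)\chi(y_{-1})-\eta_{-1}(y_{-1})\chi(y_1)+(y_1-y_{-1})\cdot(\text{polynomial}).
\]
Its value at $(y_0,y_0)$ is $\alpha^{(t+1)}_0\omega(y_0)\chi(y_0)$, whatever the other
$\alpha^{(t+1)}_l$ are. The admissible pairs $(y_{-1},y_1)$ fill a rectangle with sides
comparable to $\delta$, at distance $O(\delta)$ from that point. Norms on polynomials of
bounded degree are equivalent. So on a fixed fraction of the rectangle the polynomial
is at least $c$ times this value in modulus. Restricting to that fraction costs a
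constant factor in probability.

Each of $|\chi(y_{-1})|$, $|\chi(y_0)|$ and $|\chi(y_1)|$ equals $\delta^{o_t-2}$, up to
constants and bounded powers of $U$. Also $y_1-y_{-1}\asymp\delta$ and
$y_M-y_{-M}\geq c_d/U$. Therefore
\[
|\alpha^{(t)}_0|\geq c_dU^{-C}\delta^{-(o_t-1)}|\alpha^{(t+1)}_0| .
\]

\emph{Conclusion.} The $\ell$ numbers $o_t$ sum to $R$. Hence, with probability at least
$c_dU^{-C}\delta^{bR}$,
\[
m|\alpha^{(0)}_0|\geq c_dU^{-C}\delta^{-(R-\ell)}|a^{(d)}_l| .
\]
By the recursion for divided differences, $\alpha^{(0)}_0$ is a combination of the
$\Wt_{k,i}=\lambda^{(0)}_if^{(0)}$ with $|i|\leq M$. The denominators in this
combination are sums of at least $\pt$ consecutive gaps. Since $R<\pt$, each such sum
contains a gap outside the cluster. So the coefficients are at most $C_dU^C$, and the
last bound holds for $\max_{|i|\leq M}|m\Wt_{k,i}|$ as well. If $a^{(d)}_l=0$ there is
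nothing to prove. Otherwise, choosing
$\delta^{R-\ell}=c_dU^{-C}\min(1,|a^{(d)}_l|/\tau)$ proves the proposition.
\qed

\begin{thebibliography}{99}

\bibitem[Bittner and Brachtendorf(2015)]{bittner15}
K.~Bittner and H.~G. Brachtendorf. Fast algorithms for adaptive free-knot spline
approximation using non-uniform biorthogonal spline wavelets.
\emph{SIAM J. Sci. Comput.}, 37, 2015. arXiv:1604.07228.

\bibitem[Cai and Brown(1999)]{cai99}
T.~T. Cai and L.~D. Brown. Wavelet estimation for samples with random uniform design.
\emph{Statist. Probab. Lett.}, 42, 1999.

\bibitem[Chu and Marron(1991)]{chu91}
C.-K. Chu and J.~S. Marron. Choosing a kernel regression estimator.
\emph{Statist. Sci.}, 6, 1991.

\bibitem[Cohen et~al.(1992)Cohen, Daubechies, and Feauveau]{cdf92}
A.~Cohen, I.~Daubechies, and J.-C. Feauveau. Biorthogonal bases of compactly supported
wavelets. \emph{Comm. Pure Appl. Math.}, 45, 1992.

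\bibitem[Daubechies(1992)]{daubechies92}
I.~Daubechies. \emph{Ten Lectures on Wavelets}. SIAM, 1992.

\bibitem[Daubechies et~al.(1999)Daubechies, Guskov, and Sweldens]{dgs99}
I.~Daubechies, I.~Guskov, and W.~Sweldens. Regularity of irregular subdivision.
\emph{Constr. Approx.}, 15, 1999.

\bibitem[Daubechies et~al.(2001)Daubechies, Guskov, and Sweldens]{dgs01}
I.~Daubechies, I.~Guskov, and W.~Sweldens. Commutation for irregular subdivision.
\emph{Constr. Approx.}, 17, 2001.

\bibitem[Delouille et~al.(2004)Delouille, Simoens, and von Sachs]{delouille04}
V.~Delouille, J.~Simoens, and R.~von Sachs. Smooth design-adapted wavelets for
nonparametric stochastic regression. \emph{J. Amer. Statist. Assoc.}, 99, 2004.

\bibitem[DeVore and Lorentz(1993)]{devore93}
R.~A. DeVore and G.~G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.

\bibitem[Donoho and Johnstone(1994)]{donoho94}
D.~L. Donoho and I.~M. Johnstone. Ideal spatial adaptation by wavelet shrinkage.
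\emph{Biometrika}, 81, 1994.

\bibitem[Dyn and Levin(1995)]{dyn95}
N.~Dyn and D.~Levin. Analysis of asymptotically equivalent binary subdivision schemes.
\emph{J. Math. Anal. Appl.}, 193, 1995.

\bibitem[Floater(2011)]{floater11}
M.~S. Floater. A piecewise polynomial approach to analyzing interpolatory subdivision.
\emph{J. Approx. Theory}, 163, 2011.

\bibitem[Jansen(2016)]{jansen16}
M.~Jansen. Non-equispaced B-spline wavelets.
\emph{Int. J. Wavelets Multiresolut. Inf. Process.}, 14, 2016. arXiv:1502.01533.

\bibitem[Kerkyacharian and Picard(2004)]{kerkyacharian04}
G.~Kerkyacharian and D.~Picard. Regression in random design and warped wavelets.
\emph{Bernoulli}, 10, 2004.

\bibitem[Kovac and Silverman(2000)]{kovac00}
A.~Kovac and B.~W. Silverman. Extending the scope of wavelet regression methods by
coefficient-dependent thresholding. \emph{J. Amer. Statist. Assoc.}, 95, 2000.

\bibitem[Lyche et~al.(2009)Lyche, M{\o}rken, and Pelosi]{lyche09}
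T.~Lyche, K.~M{\o}rken, and F.~Pelosi. Stable, linear spline wavelets on nonuniform
knots with vanishing moments. \emph{Comput. Aided Geom. Design}, 26, 2009.

\bibitem[Oswald(2006)]{oswald06}
P.~Oswald. Semiorthogonal linear prewavelets on irregular meshes.
\emph{Banach Center Publ.}, 72, 2006.

\bibitem[Passenbrunner(2014)]{passenbrunner14}
M.~Passenbrunner. Unconditionality of orthogonal spline systems in $L^p$.
\emph{Studia Math.}, 222, 2014. arXiv:1308.5055.

\bibitem[Simoens and Vandewalle(2003)]{simoens03}
J.~Simoens and S.~Vandewalle. A stabilized lifting construction of wavelets on
irregular meshes on the interval. \emph{SIAM J. Sci. Comput.}, 24, 2003.

\bibitem[Sweldens(1998)]{sweldens98}
W.~Sweldens. The lifting scheme: a construction of second generation wavelets.
\emph{SIAM J. Math. Anal.}, 29, 1998.

\bibitem[Van~Aerschot et~al.(2006)Van~Aerschot, Jansen, and Bultheel]{vanaerschot06}
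W.~Van~Aerschot, M.~Jansen, and A.~Bultheel. Adaptive splitting for stabilizing 1-D
wavelet decompositions on irregular grids. \emph{Signal Process.}, 86, 2006.

\bibitem[Vanraes et~al.(2002)Vanraes, Jansen, and Bultheel]{vanraes02}
E.~Vanraes, M.~Jansen, and A.~Bultheel. Stabilised wavelet transforms for
non-equispaced data smoothing. \emph{Signal Process.}, 82, 2002.

\bibitem[Villemoes(1994)]{villemoes94}
L.~F. Villemoes. Wavelet analysis of refinement equations.
\emph{SIAM J. Math. Anal.}, 25, 1994.

\bibitem[Weinberg(1960)]{weinberg60}
S.~Weinberg. High-energy behavior in quantum field theory.
\emph{Phys. Rev.}, 118, 1960.

\end{thebibliography}

\end{document}
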